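# A Trichotomy for the Realizable Sample Complexity of Program Supervision

Claude

*Autonomous unpublished manuscript*

## Abstract

Models for Visual Question Answering (VQA) can be trained with reasoning programs that are discarded at test time. We ask which optimal sample complexities such supervision can produce. Our setting is realizable, distribution-free PAC learning on countable spaces, with annotations that may be random, rare or incomplete.

For error ε and failure probability δ at most $2^{-20}$, every class falls into one of three cases. It is unlearnable, or it is learnable from $O(\log(1/\varepsilon\delta))$ examples, or its sample complexity is $\Omega(\log(1/\delta)/\varepsilon)$ and obeys one explicit functional inequality. Conversely, every function meeting these two conditions is, up to absolute constants, the sample complexity of a class with yes/no answers and random programs.

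For deterministic programs and fixed confidence, we construct a continuum of rates, including $(\log^*(1/\varepsilon))^\alpha/\varepsilon$ for every $\alpha\in[0,1]$. Our constructions use programs of unbounded length.

## 1 Introduction

A question about an image often comes with more than its answer. Datasets such as GQA also record a program, which lists the operations and objects leading to that answer. Kervadec et al. [1] train a VQA model to predict these programs and argue that this lowers its sample complexity. Their argument compares two upper bounds, and assumes that supervision splits the task into parts that are learned separately. They leave rare and incomplete annotations to future work.

Behind this lies a basic question: how many examples does the best learner need when it sees programs but is graded only on answers? Without programs, the answer always has the same form. A single dimension $d$ gives the rate $(d+\log(1/\delta))/\varepsilon$ [2, 3]. Programs break the symmetry between training and testing on which this theory rests, so other rates might be possible.

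We describe these rates in the realizable, distribution-free setting. Our contributions are the following.

**(i)** We prove a trichotomy for arbitrary annotations. Apart from unlearnable classes and classes learnable from logarithmically many examples, every sample complexity satisfies one lower bound and one transfer inequality.

**(ii)** We prove that there is no further constraint in this third case. Random programs attain every function satisfying the two conditions, up to absolute constants.

**(iii)** We show that deterministic programs already give a continuum of rates at fixed confidence, arbitrarily close to $1/\varepsilon$. As a consequence, some classes are learnable from programs although no auxiliary label derived from those programs is learnable jointly with the answer.

## 2 Related Work

**Supervising intermediate steps** — Training-only information was formalized by Vapnik and Vashist [4]. Altabaa et al. [5] study deterministic annotations with only the answer graded. Their bounds use an information measure that depends on the target and the input distribution, and can be much smaller than $1/\varepsilon$. When one learnable next-step rule generates the annotation [6], the optimal rate is the classical one [7, 8]. We assume no such rule.

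**Classifying learning rates** — Bousquet et al. [9] prove a trichotomy for ordinary classification with distribution-dependent constants. The closest precedent for our question is the taxonomy of Hanneke et al. [10], which shows how answer-only sample complexity can grow with the length of a reasoning chain. We classify the dependence on accuracy and confidence when the reasoning is observed.

**Boosting and leave-one-out prediction** — Our transfer inequality uses boosting by filtering [11, 12], with capped weights as in [13]. Sample-optimal boosting [14] needs a base class of bounded VC dimension, which is not available here. The deterministic construction uses the one-inclusion method [15]. It also uses finite groups generated by involutions, with large girth and well-behaved subgroup intersections, an idea developed by Otto [16].

## 3 Learning with program supervision

**Tasks** — Let $\mathcal X$, $\mathcal Y$ and $\mathcal Z$ be countable sets of inputs, answers and programs. In VQA, an input is a question together with an image. A *task* consists of an answer function $g:\mathcal X\to\mathcal Y$ and, for each $x$, a distribution $\pi(\cdot\mid x)$ on $\mathcal Z$. A *class* is any set of tasks.

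**Assumption 1.** *Training examples $(x,g(x),z)$ are independent, with $x\sim D$ and $z\sim\pi(\cdot\mid x)$. The task $(g,\pi)$ is an unknown member of a known class, and $D$ is unknown and arbitrary.*

**Rare and incomplete programs** — The kernel $\pi$ may return an empty program most of the time, delete steps, or corrupt them. We call the programs *deterministic* if every $\pi(\cdot\mid x)$ is a point mass.

**Sample complexity** — A learner, possibly randomized, outputs any function $f:\mathcal X\to\mathcal Y$. Its error is $D\{f\ne g\}$. Throughout,
$$\varepsilon=2^{-u},\qquad \delta=2^{-v},\qquad u,v\ge20\text{ integers}.$$
We write $\mathcal C(u,v)$ for the least number of examples from which some learner has error at most $\varepsilon$ with probability at least $1-\delta$, for every task in the class and every $D$. The symbol $\asymp$ hides absolute constants only.

## 4 Attainable sample complexities

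We first recall what happens without programs.

**Theorem 4.1 (Ordinary classification [17, 3]).** *A class of label functions with infinite DS dimension is not PAC learnable. If its DS dimension is $d<\infty$, then $O((d+v)2^u)$ examples suffice.*

For nontrivial classes this bound is tight. With programs, it is replaced by a family of functions. For integers $a,b,u,v\ge20$, put
$$\Lambda(u,v;a,b)=\max\Big\{1,\frac ua,\frac vb\Big\}\cdot\max\{1,2^{u-a}\}.$$

**Definition 4.2.** A finite function $R(u,v)$ is *admissible* if, for all arguments,
$$R(u,v)\ge v2^u,\tag{1}$$
$$R(u,v)\le\Lambda(u,v;a,b)\,R(a,b).\tag{2}$$

**Theorem 4.3 (Trichotomy).** *Under Assumption 1, every class satisfies exactly one of the following.*

*(a) $\mathcal C(u,v)=\infty$ for all $u,v$.*

*(b) $\mathcal C(u,v)\le K(u+v)$ for all $u,v$, with a constant $K$ depending on the class.*

*(c) $R/8\le\mathcal C\le2^{12}R$ for some admissible $R$.*

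**Theorem 4.4 (Every admissible function occurs).** *For every admissible $R$ there is a countable class, with yes/no answers and random programs, such that*
$$R(u,v)/64\le\mathcal C(u,v)\le48\,R(u,v)\qquad\text{for all }u,v\ge20.$$

Both proofs are in Appendix A.

**Rates that cannot occur** — At fixed confidence, no class has sample complexity of order $\varepsilon^{-\alpha}$ with $\alpha>0$ and $\alpha\ne1$. Any distribution-free rate $o(1/\varepsilon)$ is in fact $O(\log(1/\varepsilon))$. The reason is that a learner beating $1/\varepsilon$ must predict on regions it has not sampled, so its examples already reveal every individual answer with high probability.

**Rates that do occur** — The function $2^uF(u,v)$ is admissible whenever $F\ge v$ is nondecreasing and $F(\lambda u,\lambda v)\le\lambda F(u,v)$ for real $\lambda\ge1$. For $d\ge1$ and $0\le\alpha\le1$, each of the following is therefore an optimal sample complexity:
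$$\frac{d\log^\alpha\frac1\varepsilon+\log\frac1\delta}{\varepsilon},\qquad
\frac{d\log\frac1\delta}{\varepsilon},\qquad
\frac{d\sqrt{\log\frac1\varepsilon\,\log\frac1\delta}+\log\frac1\delta}{\varepsilon}.$$
In particular, the cost of confidence can multiply the complexity of the class instead of adding to it.

**Discussion and scope** — These results concern the best learner, with no limit on computation, and require the answer to be determined by the input. We do not classify the rates inside case (b).

The classes in Theorem 4.4 are artificial, and their programs have unbounded length. The latter cannot be avoided. With $k$ possible programs and yes/no answers, $n$ examples from a fixed $D$ carry at most $n\log_2(2k)$ bits about the task. Learnability then forces finite VC dimension, and Theorem 4.1 applies.

## 5 Deterministic programs

The proof of Theorem 4.4 uses fresh randomness in each annotation. Fixing this randomness would let the input distribution concentrate on its unlucky outcomes. We therefore need a different construction to show that new rates survive without it.

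Let $\operatorname{tow}(0)=1$, $\operatorname{tow}(k+1)=2^{\operatorname{tow}(k)}$, and $\log^*x=\min\{k:\operatorname{tow}(k)\ge x\}$.

**Theorem 5.1 (A continuum of deterministic rates).** *Let $h$ be a nondecreasing function on the positive integers, with $h(1)=1$ and $h(k)/k$ nonincreasing. There is a countable class, with yes/no answers and deterministic programs, such that*
$$\mathcal C(u,20)\asymp\frac{h(\log^*(1/\varepsilon))}{\varepsilon}\qquad\text{for all }u\ge20.$$

The proof is in Appendix B. Taking $h(k)=k^\alpha$ gives a continuum of distinct rates. One can also take $h$ unbounded and arbitrarily slowly growing, so there is no gap above $1/\varepsilon$.

**Programs can help without yielding a learnable label** — A natural use of programs is to choose a summary $\varphi(x,y,z)$ and treat the answer and summary together as an ordinary label. This reduction can fail for every summary.

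**Corollary 5.2.** *Take $h$ unbounded in Theorem 5.1, and write $z(x)$ for the program of a task. The class is learnable with program supervision. However, for every function $\varphi$, the class of label functions $x\mapsto\big(g(x),\varphi(x,g(x),z(x))\big)$ is not PAC learnable.*

*Proof.* Otherwise, Theorem 4.1 would give a learner for these labels using $O(1/\varepsilon)$ examples at fixed confidence. The labels can be computed from annotated examples and they contain the answer. This contradicts Theorem 5.1. ∎

**Comparison with earlier results** — Table 1 summarizes the picture for learnable classes at fixed confidence.

| Supervision | Dependence on $\varepsilon$ |
|---|---|
| Answers only [2, 3] | $O(1/\varepsilon)$ |
| Traces of a learnable next-step rule [7, 8] | $O(1/\varepsilon)$ |
| Deterministic programs (Theorem 5.1) | Includes every $h(\log^*(1/\varepsilon))/\varepsilon$ as above |
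| Arbitrary programs (Theorems 4.3, 4.4) | $O(\log(1/\varepsilon))$, or exactly the admissible rates |

*Table 1: Realizable, distribution-free sample complexities.*

## 6 Conclusion

In the realizable, distribution-free setting, two inequalities describe all finite sample complexities of program supervision outside the logarithmic regime. Deterministic programs already give a continuum of rates, and their benefit need not come from a learnable auxiliary label. We have not determined exactly which admissible functions deterministic programs can attain. That question remains open.

**Broader impact** — These are worst-case results. They caution against extrapolating annotation budgets from a single accuracy level, but make no prediction about a particular VQA system.

# Supplementary Material

## A Proofs of Section 4

### A.1 Proof of Theorem 4.3

**Lemma A.1 (Gap).** *Suppose $n_0=\mathcal C(a,b)\le b2^a/8$. Then some learner using $n_0$ examples errs at $x$ with probability at most $2^{-10}$, for every task, every $D$ and every $x\in\mathcal X$. Consequently $\mathcal C(u,v)\le n_0(u+v)$.*

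*Proof.* Take an optimal learner for $(a,b)$. Put $\eta=2^{1-a}$, and let $D'$ draw $x$ with probability $\eta$ and draw from $D$ otherwise. All $n_0$ examples come from the $D$ component with probability
$$(1-\eta)^{n_0}\ge4^{-\eta n_0}\ge2^{-b/2}.$$
A mistake at $x$ gives error greater than $2^{-a}$ under $D'$, which has probability at most $2^{-b}$. When training on $D$, a mistake at $x$ therefore has probability at most $2^{-b/2}\le2^{-10}$.

The plurality vote of $T=u+v$ independent runs errs at $x$ with probability at most $2^T2^{-5T}\le\varepsilon\delta$. Average over $x\sim D$ and apply Markov's inequality. ∎

The next lemma improves accuracy and confidence together, paying only for the larger of the two improvements.

**Lemma A.2 (Transfer).** *If $b\le n_0=\mathcal C(a,b)<\infty$, then $\mathcal C(u,v)\le2^{15}\Lambda(u,v;a,b)\,n_0$.*

*Proof.* By monotonicity we may assume $u\ge a$. Set
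$$\lambda=\max\{1,u/a,v/b\},\qquad \beta=2^{a/5}\ge16,\qquad \omega=2^{a-u-5},$$
$$S=1+\lceil\log_\beta(1/\omega)\rceil,\qquad \tau=\lceil3\lambda\rceil,\qquad T=80\tau.$$
Then $S\le5\lambda\le T/4$.

**The learner** — Each input has a counter $s_t(x)\in\{0,\dots,S\}$, with $s_1=0$. Let $\psi_t=\omega\beta^{s_t}$ and $w_t=\min\{1,\psi_t\}$.

In round $t$, accept each fresh example with probability $w_t(x)$, until $n_0$ have been accepted. Run an optimal $(a,b)$-learner on them to obtain $f_t$. Update
$$s_{t+1}(x)=\begin{cases}\min\{s_t(x)+2,S\}&\text{if }f_t(x)\ne g(x),\\ \max\{s_t(x)-1,0\}&\text{otherwise.}\end{cases}$$
After $T$ rounds, output the plurality vote.

The weight of an example is computable from its input and answer, and ignores its program. Given the past, the accepted examples thus satisfy Assumption 1, with input distribution proportional to $w_tD$. Note also that $\psi_t\le\beta^2w_t$, and that $w_t=1$ whenever $s_t\ge S-1$.

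**Few rounds fail** — Call round $t$ *good* if
$$\mathbb E_D\big[w_t\mathbf 1\{f_t\ne g\}\big]\le2^{-a}\,\mathbb E_Dw_t,$$
and *bad* otherwise. Given the past, a round is bad with probability at most $2^{-b}$. The probability of at least $\tau$ bad rounds is at most
$$\binom{80\tau}{\tau}2^{-b\tau}\le2^{(8-b)\tau}\le2^{-3v/2}.$$
Assume from now on that fewer than $\tau$ rounds are bad.

**The weights stay small** — Let $\Psi_t=\mathbb E_D\psi_t$. In every round, $\Psi_{t+1}\le\beta^2\Psi_t$. We also have, pointwise,
$$\psi_{t+1}\le\omega+\psi_t/\beta+\beta^4w_t\mathbf 1\{f_t\ne g\}.$$
Since $2^{-a}=\beta^{-5}$, a good round gives
$$\Psi_{t+1}\le\omega+2\Psi_t/\beta\le\max\{2\omega,\beta^{-1/2}\Psi_t\}.$$

Let $k_t$ be the least integer $k\ge0$ with $\Psi_t\le2\omega\beta^{k/2}$, so $k_1=0$. A bad round raises $k_t$ by at most 4, and a good round gives $k_{t+1}\le\max\{k_t-1,0\}$. Call a round *clean* if it is good and $k_t=0$. At most $5\tau=T/16$ rounds are not clean.

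**The error** — If the vote is wrong at $x$, at least $T/2$ rounds err there. An error at $s_t(x)\le S-2$ raises the counter by 2, and the counter is lowered at most $T/2$ times. There are thus at most $S/2+T/4\le3T/8$ such errors.

Hence at least $T/8$ errors occur with $w_t(x)=1$, and at least $T/16$ of them occur in clean rounds. In a clean round,
$$D\{w_t=1,\ f_t\ne g\}\le2^{1-a}\omega.$$
Summing over rounds shows that the vote has error at most $16\cdot2^{1-a}\omega=\varepsilon$.

**The sample size** — Each example is accepted with conditional probability at least $\omega$. By Chernoff's bound, $2Tn_0/\omega$ examples supply the required $Tn_0$ acceptances, except with probability $e^{-Tn_0/4}\le e^{-60v}$. The two failure probabilities sum to less than $\delta$. Finally, $T\le320\lambda$ gives $2Tn_0/\omega\le2^{15}\lambda2^{u-a}n_0$. ∎

*Proof of Theorem 4.3.* The three cases exclude one another. Suppose (a) and (b) both fail. By Lemma A.1, $\mathcal C(a,b)>b2^a/8$ for all $a,b$. Define
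$$R(u,v)=8\inf_{a,b}\Lambda(u,v;a,b)\,\mathcal C(a,b).$$
This is finite. It satisfies (1) because $\Lambda(u,v;a,b)\ge(v/b)2^{u-a}$. It satisfies (2) because $\Lambda(p;p'')\le\Lambda(p;p')\Lambda(p';p'')$ for any three pairs. Taking $(a,b)=(u,v)$ gives $R\le8\mathcal C$, and Lemma A.2 gives $\mathcal C\le2^{12}R$. ∎

### A.2 Proof of Theorem 4.4

**The class** — For each pair $a,b\ge20$, set
$$M=\lceil2^{-a}R(a,b)\rceil,\qquad N=2^{a-3}M,\qquad \theta=2^{-a/M},\qquad \rho=1-2^{-b/M}.$$
By (1), $M\ge b$, and hence $\rho\ge b/(2M)$. Take a *block* of $N$ inputs for this pair. The input space is the disjoint union of all blocks.

A task of the block is specified by a subset $P$ of $M$ inputs in the block and a polynomial $Q$ over $\mathbb F_{2^N}$. The polynomial has degree at most $N/8$, and $Q(0)$ encodes $P$. The answer is yes exactly on $P$. We call inputs in $P$ *positive* and all other inputs *negative*.

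At any input, the program names the task's block and contains the following, drawn with fresh randomness.

1. A *share* $(\xi,Q(\xi))$, with $\xi$ uniform among the nonzero field elements, as in [18].
2. Possibly a *disclosure* of $P$. This has probability $\rho$ at positive inputs and $2^{-a}\rho$ at negative inputs.
3. At a positive input with no disclosure, a *filter*. This is a set containing $P$, and containing each other point of the block independently with probability $\theta$.

**Lower bound** — Fix $(a,b)$. Let $D$ be uniform on its block, choose a task of that block uniformly, and draw $n=N/8$ examples. The shares are independent of $P$, since there are at most $N/8$ of them.

The number $s$ of positive draws has mean $M/8$, so $s\le M/4$ with probability at least $1/2$. Given such draws, the probability of no disclosure is at least
$$(1-\rho)^{M/4}(1-2^{-a}\rho)^n\ge(1-\rho)^{M/4+M/64}\ge2^{-b/2}.$$
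At least $N/2$ negative points of the block are unsampled. Each lies in every filter independently, with probability $\theta^s\ge2^{-a/4}$. The expected number that do is at least $2^{3a/4-4}M\ge2^{11}M$. By Chebyshev's inequality, at least $8M$ do with probability at least $1/2$.

Condition on data for which these events hold. Let $W$ be the set of unsampled block points lying in every filter. A filter $Z$ has likelihood $\theta^{|Z|-M}(1-\theta)^{N-|Z|}$ for every $P\subseteq Z$. The unsampled positives therefore form a uniformly random subset $U\subseteq W$, of a fixed size between $3M/4$ and $M$.

Suppose the learner predicts yes on exactly the subset $A$ of $W$. If $|A|\ge2M$, it makes at least $M$ mistakes. Otherwise,
$$\mathbb E|A\cap U|\le2M^2/|W|\le M/4,$$
so with probability at least $1/2$ it misses at least $M/4$ positives. In both cases its error is at least $M/(4N)>2^{-a}$.

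Every learner thus fails with probability at least $2^{-b/2}/8>2^{-b}$. Hence $\mathcal C(a,b)>N/8\ge R(a,b)/64$.

**Upper bound** — Fix $(u,v)$. Write $R=R(u,v)$, $F=\varepsilon R\ge v$ and $n=16R$. Use a Poisson number of examples with mean $n$. It exceeds $48R$ with probability at most $2^{-3n}e^n\le e^{-v}$, and we count that event as a failure.

Let $(a,b)$ be the task's block, which every program names, and let $s$ be the number of positive draws. Apply the first available rule.

1. If there is a disclosure, or more than $N/8$ distinct shares, output $P$.
2. If $s\ge2Mu/a$, output the intersection of the filters with the sampled negatives removed.
3. Output the set of sampled positives.

Rule 1 never errs.

Under rule 2, $\theta^s\le\varepsilon^2\le\varepsilon/2$. Condition on $s$ and on all positive draws carrying filters. Let $I_x$ indicate that the negative point $x$ is unsampled and lies in every filter. These indicators are independent, with means at most $\theta^se^{-nD(x)}$. Thus
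$$\mathbb E\exp\Big(n\sum_xD(x)I_x\Big)\le\prod_x\big(1+\theta^s(1-e^{-nD(x)})\big)\le e^{n\varepsilon/2}.$$
So rule 2 is used and fails with probability at most $e^{-n\varepsilon/2}\le e^{-v}$.

Rule 3 fails only if the unsampled positives have mass above $\varepsilon$. We may therefore assume $D(P)>\varepsilon$, so that $s$ is Poisson with mean at least $16F$. Inequality (2), with the two pairs exchanged, gives
$$M\le2R\,\max\{1,a/u,b/v\}\,\max\{2^{-a},2^{-u}\}.$$
Hence one of the five cases below holds: one of the first three if $u\le a$, and one of the last two if $u>a$. We use the bound $\Pr\{\operatorname{Poi}(\mu)\le k\}\le2^ke^{-\mu/2}$.

- **$M\le2F$.** Some subset of $P$ with mass above $\varepsilon$ is unsampled with probability at most $2^Me^{-16F}\le e^{-v}$.
- **$M\le2Fa/u$.** Rule 3 requires $s<4F$, which has probability at most $2^{4F}e^{-8F}\le e^{-v}$.
- **$M\le2Fb/v$.** No positive draw carries a disclosure with probability at most $e^{-16F\rho}\le e^{-4v}$.
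- **$M\le2^{1-a}Rb/v$.** No draw carries a disclosure with probability at most $e^{-n2^{-a}\rho}\le e^{-4v}$.
- **$M\le2^{1-a}R$.** Here $N/8\le R/32$. While at most $N/8$ distinct shares have been seen, each share is new with probability at least $1/2$. Too few appear with probability at most $\Pr\{\operatorname{Poi}(8R)\le R/32\}\le e^{-v}$.

The total failure probability is at most $3e^{-v}\le\delta$. ∎

## B Proof of Theorem 5.1

For integers $t\ge1$ and $m\ge2$ we build a finite class, again called a block. It has expected error $O(1/n)$ from $n<m$ examples, whatever $t$ is. For sufficiently small $\varepsilon$, it nevertheless needs $\Omega(t/\varepsilon)$ examples.

### B.1 The block

Put $q=(2m+1)!$. The block's input set $X$ is the union of disjoint *layers* $X_1,\dots,X_t$, of sizes
$$|X_s|=3q^{\,q^{|X_{<s}|}}+1,\qquad\text{where } X_{<s}=X_1\cup\dots\cup X_{s-1}.$$

Take the free product of copies of $\mathbb Z/2$, with one generator for each element of $X$. Let $\Gamma$ be its quotient by the intersection of the kernels of all homomorphisms to the symmetric group on $\{0,\dots,2m\}$. For $J\subseteq X$, let $\Gamma_J$ be the subgroup generated by $J$.

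**Lemma B.1.**

*(a) $|\Gamma_J|\le q^{\,q^{|J|}}$.*

*(b) Counting each letter modulo 2 defines a homomorphism $\operatorname{par}:\Gamma\to\mathbb F_2^X$.*

*(c) Deleting the letters outside $J$ defines a retraction $r_J:\Gamma\to\Gamma_J$. Moreover, $\Gamma_J\cap\Gamma_{J'}=\Gamma_{J\cap J'}$.*

*(d) A word of length between $1$ and $2m$, with no two consecutive letters equal, is nontrivial in $\Gamma$.*

*Proof.* (a) The homomorphisms have at most $q^{|J|}$ different restrictions to $J$. An element of $\Gamma_J$ is determined by its images under them.

(b) Send one generator to a transposition and the others to the identity.

(c) Every endomorphism of the free product preserves the intersection of kernels, so deletion descends to $\Gamma$. An element of both subgroups is fixed by $r_Jr_{J'}=r_{J\cap J'}$.

(d) This is the classical argument for residual finiteness. Given the word $i_1\cdots i_\ell$, let each letter $i$ act as the product of the transpositions $(k-1\ \ k)$ with $i_k=i$. These are disjoint, so their product has order at most 2. Applying the letters in order sends $0$ to $\ell$. ∎

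**States** — For $j\in X_s$, put $L(j)=X_{<s}$. Add a symbol $*$, which is not an input, with $L(*)=X$.

A *state* consists of answers $y\in\mathbb F_2^X$ and a *counter* $c_j\in\Gamma_{L(j)}$ for each $j\in X\cup\{*\}$. We call $j$ positive if $y_j=1$ and negative otherwise, and we always count $*$ as negative. A state must satisfy three conditions:

- Each layer has at most one positive.
- $c_j=1$ for every positive $j$.
- $\operatorname{par}(c_*)=y$.

**Programs** — Each state is a task. Its answer at $x\in X$ is $y_x$, and its program at $x$ lists:

1. the coset $c_j\Gamma_{L(j)\setminus\{x\}}$, for every $j$ with $x\in L(j)$;
2. if $x$ is negative, the restriction of $\operatorname{par}(c_x)+y$ to $L(x)$.

Outside $X$, the answer is no and the program is empty.

**Flips** — Suppose $c_i=1$. To *flip* $i$, toggle $y_i$ and replace $c_j$ by $c_j\,i$ for every negative $j$ with $i\in L(j)$. The flip is allowed if the layer of $i$ still has at most one positive.

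A flip is its own inverse. It changes no answer or program except at $i$. Indeed, for $x\ne i$ the letter $i$ is absorbed in the cosets of item 1, and the two changes in item 2 cancel.

We say that an input $j$ is *ready* if it is negative and $c_j=1$.

### B.2 The block is hard at high accuracy

**Lemma B.2.** *Suppose $6\varepsilon|X|\le t$ and there is an input outside $X$. Then the block has $\mathcal C(u,20)>t/(48\varepsilon)$.*

*Proof.* Put mass $\mu=6\varepsilon/t$ on each point of $X$, and the rest on an outside input. Choose uniformly a state with exactly one positive in each layer. Draw $n\le1/(8\mu)$ examples. The sampled inputs are independent of the state.

Fix a layer $s$. Given $y$, the counters of its negative points are independent and uniform on $\Gamma_{X_{<s}}$. By Lemma B.1(a), the layer contains a ready point with probability at least $1-e^{-3}$. Its positive point and its first ready point are each sampled with probability at most $1/8$. With probability at least $2/3$, therefore, the positive point and some ready point are both unsampled.

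Now fix the sampled inputs. Consider the states whose positive in layer $s$ is unsampled, and group them according to the state obtained by flipping that positive. States in one group are equally likely and produce the same training data. They have different answers on $X_s$. On the event above, the group has at least two members. Hence the learner errs somewhere in $X_s$ with probability at least $1/3$.

The number of layers containing an error is at most $t$ and has mean at least $t/3$. It exceeds $t/6$ with probability at least $1/5$, and the error then exceeds $\mu t/6=\varepsilon$. ∎

### B.3 The block is easy on small samples

Fix $I\subseteq X$ with $|I|\le m$. Define states, programs and flips *on $I$* by replacing each layer with its intersection with $I$.

A state on $X$ restricts to a state on $I$: keep $y|_I$, and apply $r_I$ to the counters indexed by $I\cup\{*\}$. The original program at $x\in I$ determines the restricted one, by applying $r_I$ to the cosets and restricting the vector. In the next two lemmas, $L(j)$ refers to the layers of $I$.

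**Lemma B.3.** *Suppose two states on $I$ have different answers at $i$, and the same answers and programs elsewhere. Then they differ by the flip of $i$.*

*Proof.* Write $c_j$ and $c'_j$ for their counters. By Lemma B.1(c), equality of the cosets at all $x\ne i$ gives
$$c_j^{-1}c'_j\in\Gamma_{L(j)\cap\{i\}}.$$
If $i\notin L(j)$, then $c_j=c_j'$. In particular $c_i=c'_i$, and this equals $1$ because $i$ is positive in one of the states.

If $i\in L(j)$ and $j$ is positive, both counters equal $1$. If $i\in L(j)$ and $j$ is negative, then item 2 of its program, or the parity condition when $j=*$, forces $c'_j=c_j\,i$. ∎

Let $G_I$ be the graph whose vertices are the states on $I$ and whose edges are the allowed flips. The *layer* of an edge is the layer of the flipped input.

**Lemma B.4.** *Every subgraph of $G_I$ with vertex set $V$ has at most $5|V|$ edges.*

*Proof.* A non-backtracking walk spells a word with no two consecutive letters equal, and multiplies $c_*$ by that word. By Lemma B.1(d), $G_I$ has no cycle of length at most $2m$.

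For $w\in V$ and $1\le s\le t+1$, let $K_s(w)$ be the component of $w$ in the subgraph when only edges of layers below $s$ are used. Call it *large* if it has at least $m$ vertices, and *small* otherwise. These components grow with $s$. Each vertex therefore has at most one *critical* layer $s$, meaning that $K_s(w)$ is small and $K_{s+1}(w)$ is large.

Call a pair $(w,j)$ *marked* if $j$ is ready at $w$ and $K_s(w)$ is large, where $s$ is the layer of $j$. We claim that there are at most $|V|$ marked pairs.

Fix $j$ in layer $s$. While $j$ is negative, a path of lower-layer edges multiplies $c_j$ by its word. By Lemma B.1(d), two distinct vertices of one component $K_s$ at which $j$ is ready are at distance greater than $2m$ in that component. The balls of radius $m$ around such vertices are thus disjoint. In a large component, each ball has at least $m$ vertices. So $j$ occurs in at most $|V|/m$ marked pairs, and summing over $j\in I$ proves the claim.

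Now take an edge flipping $i$ in layer $s$. Let $w^+$ and $w^-$ be its endpoints at which $i$ is positive and negative, respectively. They lie in the same component $K_{s+1}$. Place the edge in the first case that applies.

1. **$K_{s+1}(w^+)$ is small.** Over all layers, the vertex sets of the components are nested or disjoint. The maximal small ones are disjoint, and each induces a forest. This case has at most $|V|$ edges.
2. **$K_s(w^+)$ is small.** Then $s$ is critical for $w^+$, which has only one positive in that layer. So $w^+$ determines the edge.
3. **$K_s(w^-)$ is large.** Then $(w^-,i)$ is marked and determines the edge.
4. **$i$ is the only ready point of layer $s$ at $w^-$.** The layer $s$ is critical for $w^-$, so $w^-$ determines the edge.
5. **Another point $j$ of layer $s$ is ready at $w^-$.** Flipping $i$ leaves $c_j$ unchanged, so $j$ is ready at $w^+$. Since $K_s(w^+)$ is large, $(w^+,j)$ is marked. This pair determines $s$, and hence the edge.

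Each of the five cases has at most $|V|$ edges. ∎

**Lemma B.5.** *From $n<m$ examples, the block can be learned with expected error at most $5/(n+1)$.*

*Proof.* By Lemma B.4 and Hall's theorem, each edge of $G_I$ can be assigned to one of its endpoints so that every vertex receives at most five edges. Fix such an assignment for every $I$ with $|I|\le m$.

If the test input $i$ was sampled or lies outside $X$, its answer is known. Otherwise, let $I$ consist of $i$ and the sampled inputs in $X$. Consider the states on $I$ consistent with the data. If they agree at $i$, predict that answer. If not, Lemma B.3 shows that they are exactly the two endpoints of one edge. Predict the answer of the endpoint to which this edge is *not* assigned.

Among $n+1$ independent examples, leave each one out in turn. Every mistake uses a different edge assigned to the true restricted state, so there are at most five mistakes. Exchangeability gives the bound. ∎

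### B.4 Assembling the blocks

For each $k\ge1$, take the block with $t_k=\lfloor h(k)\rfloor\le k$ and $m_k=\operatorname{tow}(k)$. Use disjoint input sets, and add one input $x_0$ outside all of them. Our class is the union of these blocks.

In block $k$ we have $120\le q\le\operatorname{tow}(k+3)$. If $A\ge q$ bounds $|X_{<s}|$, then
$$|X_{<s+1}|\le A+3A^{A^A}+1\le2^{2^{2^A}}.$$
The block therefore has at most $\operatorname{tow}(4k+3)$ inputs. Put $\ell=\log^*(1/\varepsilon)$.

**Upper bound** — Draw $16/\varepsilon$ examples. If none is positive, predict no everywhere. This step fails with probability at most $e^{-16}$. Otherwise the task's block $k$ is known, and we continue with fresh examples.

If $m_k>2^{24}/\varepsilon$, apply Lemma B.5 with $2^{24}/\varepsilon$ examples. By Markov's inequality, it fails with probability at most $5\cdot2^{-24}$.

If $m_k\le2^{24}/\varepsilon$, then $k\le\ell$, so the task has at most $h(\ell)$ positive inputs. Draw $\lceil(h(\ell)+16)/\varepsilon\rceil$ examples and predict yes only on the sampled positives. A union bound over subsets of the positive inputs gives failure probability at most $e^{-16}$.

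In both cases the total failure probability is below $2^{-20}$, and we use $O(h(\ell)/\varepsilon)$ examples.

**Lower bound** — If $\ell\ge9$, take $k=\lfloor(\ell-5)/4\rfloor\ge\ell/12$. Block $k$ satisfies
$$6|X|\le\operatorname{tow}(4k+4)\le\operatorname{tow}(\ell-1)<1/\varepsilon.$$
Lemma B.2 gives $\mathcal C(u,20)>t_k/(48\varepsilon)$. Since $h(k)/k$ is nonincreasing, $t_k\ge h(k)/2\ge h(\ell)/24$.

If $\ell\le8$, then $h(\ell)\le8$. Examples at $x_0$ are identical for all tasks, so the first conclusion of Lemma A.1 fails when $D$ is concentrated there. Hence $\mathcal C(u,20)>20/(8\varepsilon)\ge h(\ell)/(4\varepsilon)$.

This proves Theorem 5.1. ∎
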